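# Almost-Sure Synthesis with Guarded Voluntary Handshakes: Decidable for Two Players, Undecidable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the existence problem for distributed interactive Markov chains: are there local strategies that reach a target with probability one, or with at least a given probability? Hermanns, Krčál and Vester introduced this problem and obtained only hardness results for it. We consider handshakes that are *voluntary* (a player may always decline) and *guarded* (a random delay precedes every synchronisation state). For two players, and targets that are entered by a handshake or can only be left by one, we show that qualitative existence is EXPTIME-complete. Time-outs and private choices are unrestricted, and finite-memory strategies with a timer suffice. For guarded non-urgent models with two players, existence is EXPTIME-complete even with a rational threshold in the input. For three players, qualitative existence is undecidable already in guarded non-urgent models.

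## 1 Introduction

The components of a real-time system learn from the messages they exchange, and also from the moments at which they exchange them. Hermanns, Krčál and Vester [1] made this precise with *distributed interactive Markov chains* (IMCs). Each player controls a finite module with exponentially distributed delays, sees only its own timed history, and meets the other players in handshakes.

The synthesis question in this model is the *existence* problem, which asks for local strategies that reach a target with probability at least $p$. It is shown in [1] to be undecidable for two players. For $p=1$, it is shown to be EXPTIME-hard for two players and undecidable for three.

The algorithm of [1] solves a different problem. It computes the *value*, that is, the supremum over all strategies, of two-player *non-urgent* models. These models exclude time-outs. Moreover, the underlying timing protocol errs with small positive probability, so the algorithm does not tell whether any strategies achieve the value.

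*Example 1.* We adapt the sandbox example of [1]. An App draws a secret bit and then may offer the handshake *lookup*. An Attacker may offer *lookup* after a random delay, and afterwards guesses the bit.

By encoding the bit in the time of the handshake, they succeed with probability arbitrarily close to one. They cannot succeed with probability one. For either bit, the App may already be waiting when the Attacker arrives, and then the time of the handshake reveals nothing.

Now allow the Attacker to ask for a fresh bit instead of guessing. The App can offer *lookup* at once if the bit is 0, and only after one time unit if it is 1. The Attacker guesses 0 after an early handshake and otherwise asks again. This succeeds almost surely.

The example shows two uses of time that carry no risk of error. The player who commits last determines the time of the handshake and can encode a message in it. Also, an early handshake rules out all offers that are only made late. Time-outs complicate both uses. A player may be unable to wait for a suitable moment, and may have to make an offer only to check that no old offer of its partner is still pending.

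**Our contribution.** We assume that handshakes are *voluntary* and *guarded*: a player can always decline, and can always be late. We prove three results.

1. For two players, qualitative existence is EXPTIME-complete. Time-outs and private choices are arbitrary. Target states must be entered by a handshake, or be impossible to leave without one.
2. If the two-player model is also non-urgent and the target consists of synchronisation states, existence is EXPTIME-complete with $p$ as part of the input. In particular, one can decide whether the value is attained.
3. For three players, qualitative existence is undecidable, even for guarded non-urgent models.

To our knowledge, the first two are the first decidability results for the existence problem with more than one player. The main step replaces arbitrary measurable strategies by controllers that have polynomial size between any two handshakes.

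## 2 Distributed Interactive Markov Chains

We recall the model of [1] in a form suited to our proofs. Each player has a finite module with an initial state, *delay transitions* with positive rational rates, and *action transitions*. An action is either private to one module or a handshake action shared by several. A state may also have a *do-nothing* option. As in [1], private action transitions form no cycle, and every state in which a player can wait has a delay transition.

### 2.1 Commitments and strategies

On entering a state, a player follows private action transitions in zero time and ends with a *commitment*. This consists of a state in which the player *rests* and at most one *offer*, which is a handshake transition from that state. Resting without an offer is allowed if the state has the do-nothing option or has no action transitions.

A handshake is executed as soon as all players sharing an action offer it. Otherwise the delay transitions of the current states race. We call the execution of a delay transition a *step*. A commitment stands until the player's next step or handshake.

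A strategy chooses commitments, possibly at random, as a measurable function of the player's own timed history. The interleaving of simultaneous actions is irrelevant by [1, Theorem 1].

### 2.2 Guarded voluntary models

States with the do-nothing option are *synchronisation states*. All others are *private states*.

**Definition 1.** A distributed IMC is *voluntary* if every state with a handshake transition is a synchronisation state. It is *guarded* if no synchronisation state is initial, and every transition into a synchronisation state is a delay transition that is a self-loop or starts in a private state.

From now on all models are guarded and voluntary. After a handshake the participants rest in private states. Hence each handshake is triggered by a step of exactly one player, whom we call *active*.

A synchronisation state is *patient* if it has no private actions and its only delay transition is a self-loop. A model is *non-urgent* if all its synchronisation states are patient. This is the notion of [1], read as excluding private actions in synchronisation states. In general, a synchronisation state may have private actions and *time-outs*, that is, delay transitions to other states.

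Any model becomes guarded when short delays are inserted before its synchronisation states. This can change the answer: the unguarded non-urgent sandbox of [1] can be won almost surely.

### 2.3 Distributed synthesis problem

For a set $T$ of global states, $\diamond T$ is the event that the play spends positive time in $T$. The *existence problem* asks whether some strategy profile has $\Pr(\diamond T)\ge p$, for a given rational $p$. It is *qualitative* if $p=1$.

A *landing state* is a non-initial state that has no action transitions and is entered only by handshake transitions.

**Definition 2.** In a two-player model, $T$ is *admissible* if each of its pairs consists of two patient states or of two landing states.

This covers the targets of the algorithm in [1]. It also covers pairs of absorbing states, by redirecting the self-loop of each such state to a fresh patient copy.

## 3 Countably many instants are enough

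Fix a pure profile. A *scenario* is a feasible finite sequence of steps at increasing times. The profile determines its commitments and handshakes. A scenario is *won* if it has visited $T$, even for zero time.

The profile is *hopeful* if, for every $\tau$, the conditional probability of winning given the play up to time $\tau$ is almost surely positive. If some profile wins almost surely, then a pure hopeful profile exists: sample the players' random choices in advance and apply Fubini's theorem.

Given sets $D_j$ of times, a scenario is *regular* if all steps of each player $j$ occur in $D_j$.

**Lemma 1.** For a pure hopeful profile there are disjoint countable dense sets $D_j\subseteq(0,\infty)$ with the following properties.

(a) For every $\tau$, every regular scenario has a won regular extension whose new steps are later than $\tau$.

(b) Regular scenarios have *ranks* in $\mathbb N_0$. For each one that is not won, there are a delay transition, a commitment and times $\theta_1<\theta_2<\cdots$ such that taking the transition at any $\theta_i$ is regular, leads to that commitment, and lowers the rank.

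(c) Any given measurable property that almost surely holds for all prefixes of the play holds for all regular scenarios.

*Proof.* Fix a sequence of delay transitions and a time $\tau$. The event that exactly these steps occur before $\tau$ has a positive density on the feasible time vectors. So almost-sure properties hold for Lebesgue-almost every scenario.

By hopefulness, almost every scenario has the following property. For each later integer $\tau$, some sequence of delay transitions gives a won extension for a set of time vectors after $\tau$ of positive measure. Define the rank as the least length of a sequence that gives won extensions with positive measure, with no restriction to times after $\tau$. Won scenarios have rank 0.

If the rank is finite and positive, Fubini's theorem gives a transition that lowers it for a set of times of positive measure. On a subset of positive measure, the resulting commitment is constant.

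Now let each $D_j$ consist of infinitely many independent exponential samples. A regular scenario is specified by finitely many transitions and distinct sample indices, so there are countably many candidates. The time vector of each has a density. Hence almost surely all regular scenarios have the properties above and the property in (c).

The samples not used by a scenario are independent of it, so they almost surely meet the required sets of positive measure. This gives (a). The samples in a fixed set of positive measure almost surely have no largest element, which gives (b). ∎

## 4 Hardness and Undecidability Results

**Theorem 1.** For guarded non-urgent models whose target consists of synchronisation states, qualitative existence is EXPTIME-hard with two players and undecidable with three.

A *safety game* with $n$ agents has finitely many positions, some of them bad. In position $q$, agent $i$ receives an observation $o_i(q)$ and chooses an answer as a function of its observations so far. An adversary then picks a successor from a nonempty set determined by $q$ and the answers. Deciding whether the agents can always avoid the bad positions is EXPTIME-hard for $n=1$ [2, 3] and undecidable for $n=2$ [4].

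*Proof.* As in [1, Proposition 1], we add a referee who stores the position. We may assume that the initial position is not bad.

The referee performs two binary handshakes with each agent $i$ in turn. In the first, the referee has only the action $(i,o_i(q))$ available, and the agent's *listening* state has all observations available. The agent then immediately picks an answer by a private action. In the second handshake, the agent has only this answer available, and the referee has all answers.

Finally, a race of delay transitions takes the referee to any successor position or to a goal state. Bad positions are replaced by a sink. All synchronisation states, including the goal and the sink, are patient and guarded. The target is that the referee is in the goal and the agents are listening.

Suppose the agents can win the game. They choose their answers accordingly, and all players choose their offers uniformly at random. Every handshake then occurs almost surely, the sink is avoided, and the goal is reached almost surely.

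Conversely, take a pure hopeful profile and apply Lemma 1. We construct finite sets $P_\ell$ of regular scenarios with $\ell$ handshakes, covering every course of the game that is consistent with the answers given. We maintain two properties:

- No agent has taken a step since its last handshake, or since the start if it has had none.
- Each agent's local history is determined by the sequence of actions it has seen.

Start with the empty scenario. When a race is due, extend each scenario by every outcome other than the goal. By Lemma 1(a), none of these is the sink.

Each scenario now determines the action $a$ of the next handshake, and the agent involved is the same in all of them. By Lemma 1(a), the referee's own steps can lead it to offer $a$. Append such steps to each scenario, and choose $\tau$ later than all of them.

By Lemma 1(a) again, the agent's own steps after $\tau$ can lead it to a first offer of $a$. Choose these steps as a function of $a$ and of the agent's local history only. They trigger the handshake, and both properties are preserved.

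Each agent's answers are therefore a function of its observations, and these functions avoid the bad positions. The reduction is polynomial for $n=1$. ∎

## 5 Decidability for two players

**Theorem 2.** Qualitative existence for guarded voluntary two-player models with an admissible target is in EXPTIME. If the answer is positive, pure finite-memory strategies suffice. They use time only to count whole units since the last handshake and to see whether an offer is accepted at once.

We identify a handshake with its pair $k=(x,y)$ of transitions, and add a dummy handshake $k_0$ that leads to the initial states. Let $N$ be the total number of states and transitions. A *round* lasts from one handshake to the next.

A handshake is *winning* if its source pair or its target pair is in $T$. Since $T$ is admissible, a round that ends with a non-winning handshake does not newly visit $T$.

**Situations and plans.** A *situation* $K$ is a nonempty set of non-winning handshakes. It records the common knowledge that the last handshake lies in $K$, unless the play is already won. The transitions of a player that occur in $K$ are its *labels*. A situation is a *star* if one of the players has only one label.

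A *plan* for $K$ gives each player a controller for one round. The controller has at most $8N$ memory values, and an initial memory value and commitment for each label. It also has *pages* $1,\dots,L$, where $4\le L\le 4N^3+3$ is common to both players. A page maps the state just entered and the memory value to a commitment and a new memory value. Each page is in force for one time unit, and page $L$ is followed by page 4.

The possible courses of a round are the paths of a finite graph. Its vertices hold the page number and both players' commitments and memories. Its edges turn the page or let one player take a step. A course ends at a handshake or in $T$. The plan is *live* if every course from any $k\in K$ can be continued to an end.

At a handshake, both players know the page number, the active player and the action. For each such triple, collect the non-winning handshakes with which a course from $K$ can end. The nonempty sets obtained are the *successors* of the plan.

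Write $(K,k)\Rightarrow(K',k')$ if a course from $k$ ends with $k'$ and its triple gives $K'$. Write $(K,k)\Rightarrow\mathit{win}$ if a course from $k$ ends in $T$ or with a winning handshake.

**The algorithm.** For a family $\mathcal W$ of situations, a *$\mathcal W$-plan* is a live plan whose successors all lie in $\mathcal W$. The family is *good* if, for all $K\in\mathcal W$ and $k\in K$, there is a path
$$(K,k)\Rightarrow\cdots\Rightarrow\mathit{win}$$
that uses only $\mathcal W$-plans.

Start with all situations and repeatedly delete those that violate this condition. By monotonicity, the result is the greatest good family. Answer TRUE if it contains $\{k_0\}$. Situations and plans have polynomial descriptions, so this takes exponential time.

**Correctness of the algorithm.** We first turn a good family into strategies.

**Proposition 1.** If $\{k_0\}$ belongs to a good family $\mathcal W$, then strategies as in Theorem 2 reach $T$ almost surely.

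*Proof.* A *command* assigns a $\mathcal W$-plan to every $K\in\mathcal W$. We build a finite word of commands under which every pair $(K,k)$ has a path to $\mathit{win}$. Treat the pairs one at a time. Follow any path from the pair under the word built so far, which is possible by liveness. If it has not reached $\mathit{win}$, append commands that lead there.

The players repeat this word, one command per round, and both keep track of the situation. Every round ends almost surely, because its graph is finite and the plan is live. Each possible end has a positive probability that depends only on the plan and on $k$. Hence each repetition of the word wins with probability bounded away from zero, and the play is won almost surely.

It remains to spend positive time in $T$. For landing states this is automatic. On entering a patient state from another state, let a player do nothing until the first self-loop, and treat that step as its entry. Its previous resting state was private, so the possible courses are unchanged. A patient pair is now occupied for positive time before any handshake leaves it. ∎

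For the converse, fix a pure hopeful profile and apply Lemma 1. A *realisation* of $K$ assigns a local history $h_x$ to each label $x$. For every $(x,y)\in K$, the histories $h_x$ and $h_y$ must form a regular scenario that is not won and ends with the handshake $(x,y)$. The rank of $(x,y)$ is the rank of this scenario. Nonempty subsets of realised situations are realised.

**Proposition 2.** Let $K$ be realised.

(a) There is a live plan for $K$ whose successors are realised stars.

(b) If $K$ is a star and $k\in K$, there is a live plan for $K$ with realised successors such that $(K,k)\Rightarrow\mathit{win}$ or $(K,k)\Rightarrow(K',k')$. In the latter case, $K'$ is a star with a realisation in which $k'$ has smaller rank than $k$.

In both plans, each choice made with label $x$ on entering a private state is also made by the given strategy in a regular continuation of $h_x$ within the round.

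The appendix contains the proof. Pages $4,\dots,L$ imitate what the given strategies do after very long delays. Pages 1–3 give one chosen handshake a positive probability. The main difficulty is that offers made for this purpose may remain pending.

*Proof of Theorem 2.* Proposition 1 gives one direction. For the other, let $\mathcal W$ be the family of realised situations, which contains $\{k_0\}$. By Proposition 2(b) and induction on the rank, every pair $(K,k)$ with $K\in\mathcal W$ a star has a path to $\mathit{win}$. By Proposition 2(a), every other pair has an edge to $\mathit{win}$ or to such a pair. So $\mathcal W$ is good. ∎

## 6 Exact thresholds for non-urgent models

**Theorem 3.** For guarded non-urgent two-player models whose target consists of synchronisation states, the existence problem with $p$ in the input is EXPTIME-complete.

Hardness follows from Theorem 1. For the upper bound, we may assume that a synchronisation state is reachable from every private state. Otherwise, replace that state's outgoing transitions by a delay to a fresh patient state without handshakes.

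After a handshake $k$, each player follows a *policy* through its private states. This gives independent subdistributions $\mu_1,\mu_2$ on synchronisation states. Let $v$ be the least nonnegative solution of $v(s)=1$ for $s\in T$ and
$$v(s)=\max_{k\text{ with source }s}v(k)\quad(s\notin T),\qquad v(k)=\max_{\mu_1,\mu_2}\sum_{s_1,s_2}\mu_1(s_1)\mu_2(s_2)\,v(s_1,s_2),$$
where an empty maximum is 0. These are the optimality equations of the Markov decision process in [1]. By [1, Proposition 2 and Theorem 4], $v$ is computable in exponential time and $v(k_0)$ is the value of the model. So only the case $p=v(k_0)$ remains.

Two policies are *optimal for $k$* if they attain the second maximum. A handshake $k$ with source $s$ is *lossless* if $v(k)=v(s)$. We count $k_0$ as lossless. Let $T^+=T\cup\{s:v(s)=0\}$.

**Lemma 2.** Let two policies be optimal for $k$. Replace one of them by a policy that almost surely reaches a synchronisation state and uses only choices that the old policy makes with positive probability. Then the pair remains optimal.

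*Proof.* Fix the other policy. The player then faces a Markov decision process with nonnegative terminal rewards, in which the old policy is optimal. Its choices therefore preserve the value function of that process. Under the new policy this function is a bounded martingale, and it converges to the terminal reward. ∎

**The algorithm.** For a plan and a label $x$, let $Z_x$ be the set of choices that the controller can make with label $x$ on entering private states. The plan is *efficient* if, for every $(x,y)\in K$, the memoryless policies that choose uniformly from $Z_x$ and $Z_y$ are optimal for $(x,y)$. This is checked by solving linear equations.

Run the algorithm of Section 5 for $T^+$, allowing only efficient plans and situations that consist of lossless handshakes.

**Correctness of the algorithm.** Consider the sequence of $v$-values of the successive handshakes and synchronisation pairs of a play. Stop it at 1 when $T$ is visited, and set it to 0 if the next item never comes. Under every profile this is a bounded supermartingale $X$, and its limit is at least the indicator of visiting $T$.

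Suppose the algorithm accepts. The profile of Proposition 1 reaches $T^+$ almost surely. Applying Lemma 2 to each player in turn shows that its policies are optimal until then. Its handshakes until then are lossless. Hence $X$, stopped at $T^+$, is a martingale, and $\Pr(\diamond T)\ge v(k_0)$.

Conversely, suppose a profile attains $v(k_0)$. By averaging, we may take it to be pure. We modify it as follows. If a player has probability zero of reaching another synchronisation state, it instead heads for one along a shortest path and then does nothing. This preserves optimality.

Optimality forces $X$ to be a martingale whose limit is the indicator of visiting $T$. Thus, almost surely, the following hold before $T^+$ is visited:

- The policies in each round are optimal.
- Every synchronisation pair $s$ is followed by a lossless handshake.
- At that handshake, the conditional probability of visiting $T$ is $v(s)>0$.

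Both players always have a positive probability of reaching synchronisation states, so the profile is hopeful for $T^+$.

By Lemma 1(c), we may assume that regular scenarios that are not won have optimal policies and lossless handshakes. We may also assume that every private choice in them has positive probability under the current policy. Realised situations then consist of lossless handshakes.

In the plans of Proposition 2, $Z_x$ consists of such choices. By liveness, the uniform policy on $Z_x$ almost surely reaches a synchronisation state. Two applications of Lemma 2 show that these plans are efficient. The proof of Theorem 2 now shows that the algorithm accepts. ∎

## 7 Discussion and Conclusion

When players can decline and can be late, almost-sure synthesis is decidable for two players with admissible targets, and undecidable for three. The two-player algorithm never reads the rates, so the qualitative answer depends only on the transition graphs.

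Distributed synthesis is undecidable in general [5], and the classical decidable architectures order the players by their information [6]. Berwanger, Mathew and van den Bogaard [7] allow this order to change, or to lapse temporarily. This is the closest discrete analogue of our setting, since a star is an ordered situation. Here, however, the model provides no order: the players must create one by timing their offers. Two processes joined by a link of varying direction are studied in [8, 9].

Handshakes with local views are considered in [10]. Games with causal memory instead grant a full exchange of information at every handshake. They are decidable on trees [11] and undecidable in general [12]. The idea of obtaining such an exchange from time is due to [1]. Our fixed point follows the subset constructions for games and partially observable Markov decision processes [2, 13]. What is new is the bound on the timed behaviour needed within a round.

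Our results do not cover unguarded models, or thresholds below one in the presence of time-outs. Unguarded non-urgent models seem to need further ideas. A player who is never late can hold some offer at all times, so its partner can draw certain conclusions from failed offers.

## A Proof of Proposition 2(a)

Fix the profile, the sets $D_j$, and a realisation of $K$. In all plans below, the initial commitment for label $x$ is the one made at the end of $h_x$.

A *run* of player $j$ with label $x$ extends $h_x$ by finitely many steps at times in $D_j$. Its commitments are those the strategy makes when no handshake occurs, and it keeps the last one forever. A run is *quiet* if it ends resting in a private state.

We compare runs of different players only if their labels form a pair in $K$. Two runs *clash* when they offer the same action at the same time. They are *compatible* if they never clash, in which case they form a regular scenario. If they first clash at the last step of the two, they form a regular scenario ending in a handshake. That scenario is won only if the handshake is winning.

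### A.1 Behaviour after long delays

We construct pages $4,\dots,L$ in a form that also serves part (b). A *tag* is a pair $(x,\Phi)$, where $x$ is a label and $\Phi$ is a subset of a fixed set of at most two actions. The set $\Phi$ lists the actions on which the partner might still hold an offer from pages 1–3. To *shrink* a tag is to remove actions from $\Phi$.

For each player we are given finitely many *seeds* and finitely many *stale runs*. A seed is a quiet run with a tag carrying its label. A stale run is a run that ends with an offer. We assume:

- **(H1)** The seeds are closed under shrinking tags. Either every $\Phi$ is empty or $K$ is a star.
- **(H2)** Seeds of different players are compatible. A seed is compatible with each stale run of the partner whose last offer has its action in $\Phi$.

A *$\tau$-run* extends a seed by zero or more steps later than $\tau$. Whenever it offers an action, that action is removed from $\Phi$. A *position* is a state just entered, together with the current tag. A *move* is a position together with a commitment.

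A move is *late* if, for every $\tau$, some $\tau$-run makes it after its seed. There are finitely many moves. So we can fix $\tau_0$, later than all seeds and stale runs, such that $\tau_0$-runs make only late moves.

For each player, let $\Gamma$ be the graph whose nodes are the pairs (resting state, tag) reached by $\tau_0$-runs. An edge is a delay transition followed by a late move. Every node is reached by a $\tau$-run for every $\tau$, and every delay transition from a node leads to a position with a late move. By (H1), the nodes are closed under shrinking tags.

A move offering an action $b$ is *slow* if the following holds. For every $\tau$ there is a quiet $\tau$-run $\rho$ such that, for every $\tau'$, the move is the first $b$-offer in some extension of $\rho$ by steps after $\tau'$. Slow moves are late.

A late move is *clearing* if it offers an action in $\Phi$. Clearing moves are slow: take for $\rho$ a seed that works for arbitrarily large $\tau'$. Removing the offer, if any, from a non-clearing late move gives a *silent move*, which follows the same edge of $\Gamma$. A position is *forced* if it has late moves and all of them are clearing.

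### A.2 The cyclic pages

For each slow or silent move $\kappa$ of a player, we build one page.

1. If $\kappa$ is slow, choose a quiet $\tau_0$-run $\rho$ as in the definition. Let $\tau_1\ge\tau_0$ be later than its steps. If $\kappa$ is silent, let $\tau_1=\tau_0$.
2. For each late offering move of the partner, choose a $\tau_1$-run ending with it. Let $\tau_2\ge\tau_1$ be later than these runs.
3. For each forced position of the player, choose a $\tau_2$-run whose last step enters it, and delete that step. Let $\tau_3\ge\tau_2$ be later than these runs.
4. If $\kappa$ is slow, extend $\rho$ after $\tau_3$ up to $\kappa$, as in the definition, and let $t$ be the time of this move. Otherwise choose any $t>\tau_3$ in $D_j$. Restore all deleted steps at time $t$.

The page plays $\kappa$ at its position and the restored moves at the other forced positions. It plays silent moves at the remaining positions that have a late move. Elsewhere it copies page 3. Each offer chosen above has a *witness*, namely the run that makes it at time $t$.

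This gives at most $4N^3$ pages per player. We repeat pages to make the two lists equally long.

**Lemma 3.** Suppose pages 1–3 satisfy the following.

- **(P1)** Tags can only shrink. Whenever a controller rests in a private state, this state and its tag form a node of $\Gamma$.
- **(P2)** Every offer held when page 3 ends is the last offer of a stale run, and its action lies in the partner's $\Phi$.

Then the plan is live, and all its successors with page number at least 4 are realised.

*Proof.* A synchronisation state is reached from a private resting state by one step and possibly some self-loops. By (P1) and closure under shrinking, its position therefore has a late move. At a private position without a late move, page 3 leads to a node. So after one step under the cyclic pages, a controller is in $\Gamma$ and stays there. It can follow any edge of $\Gamma$, and make any slow move along an edge, by stepping while the right page is in force.

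*Successors.* Fix a cyclic page, the active player and an action $b$. The partner's offer is either late or left over from pages 1–3. In the second case, $b$ is still in the active player's $\Phi$, since removing it would have triggered the handshake earlier.

Take a witness of a $b$-offer and a partner run from item 2 that ends with a $b$-offer. Their seeds are compatible. The partner is quiet between $\tau_0$ and $\tau_1$, and the witness is quiet between $\tau_1$ and $\tau_2$. After $\tau_2$, the witness does not offer $b$ before $t$. So they first clash at $t$.

If $b\in\Phi$ at the witness's position, the witness makes no $b$-offer between its seed and $t$. By (H2), it then also first clashes at $t$ with each stale run that ends with a $b$-offer.

Represent each active transition by a witness, preferring one with $b\in\Phi$. Represent each transition of the partner by a run from item 2 with a matching label if there is one, and otherwise by a stale run. The labels fit by (H1): in a star all pairs of labels occur, and if every $\Phi$ is empty the page makes at most one offer. This realises the successor.

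*Liveness.* From any reachable vertex, let the controllers move into bottom strongly connected components $C$ and $C'$ of their graphs, unless the course ends earlier. If $C$ and $C'$ contain patient states forming a pair in $T$, we are done. Assume they do not, and fix $\tau\ge\tau_0$.

If $C$ contains a private state, choose a quiet $\tau$-run $\rho$ that ends in $C$. Otherwise, take a node of $C$ with state $s$. All delay transitions of $s$ are self-loops. Choose a $\tau$-run to this node, shrink its seed's tag to that of the node, and cut it just before it enters $s$ from a private state. Call this quiet run $\rho$. Entering $s$ from $\rho$ at any later time is a move within $C$.

Choose $\rho'$ for $C'$ in the same way, with its new steps later than those of $\rho$. The two runs are compatible. After any later time $\tau'$, let both enter their components. By Lemma 1(a), some regular continuation then performs a handshake, say on $b$. Both runs stay in their components until then. So their first $b$-offers after $\rho$ and $\rho'$ are moves within $C$ and $C'$.

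Apply the pigeonhole principle first to $\tau'$ and then to $\tau$. We obtain slow moves within $C$ and $C'$ that offer the same action. Let one controller make its move and wait, and then let the other make its move. A handshake occurs by that time. ∎

For Proposition 2(a), take the histories $h_x$ as seeds, with $\Phi=\emptyset$ and no stale runs. No position is forced. Let pages 1–3 play only silent moves, so that Lemma 3 applies. Each page makes at most one offer, so every successor is a star. ∎

## B Proof of Proposition 2(b)

### B.1 Closing a family of runs

A finite family of runs of one player is *complete* if, for every member resting in a synchronisation state and every time-out from that state, it contains an extension by that time-out. We call these extensions *exits*. They are quiet, by guardedness.

**Lemma 4.** Let $\mathcal Q$ be complete, let $I$ be an open interval later than its steps, and let $b$ be an action. There is a complete family $\mathcal Q'\supseteq\mathcal Q$ whose new members extend quiet members of $\mathcal Q$ by steps in $I$ without offering $b$. For every $\rho\in\mathcal Q'$ and every delay transition from its resting state to a state $u$, one of the following holds.

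- Some member of $\mathcal Q'$ with the same label enters $u$ in its last step.
- The run $\rho$ is quiet, and taking this transition at any later time in $I\cap D_j$ makes it offer $b$.

*Proof.* Among all extensions of the stated kind, choose one for each label and last entered state, and add its exits within $I$. If $\rho$ is not quiet, the first alternative holds by $\rho$ itself or by one of its exits. If $\rho$ is quiet and the second alternative fails, there is an extension of the stated kind entering $u$, so one was chosen. ∎

We call $\mathcal Q'$ the *closure of $\mathcal Q$ in $I$ avoiding $b$*. In the first alternative, $u$ is *free* for that label. A controller *follows* $\mathcal Q'$ at a free state by going to the resting state of such a member and making no offer. If $u$ is not free, it is a *gate*. When no action is avoided, there are no gates.

Suppose the family contains the prefixes of a distinguished run. At a free state we then use the longest such prefix that enters it in its last step, if there is one. This lets the controller traverse the distinguished run with its loops removed.

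### B.2 The round to be imitated

Starting from the scenario of $k$, apply Lemma 1(b) until a handshake occurs or $T$ is reached. The round ends in two synchronisation states. Call the players $A$ and $B$, where $A$ is the first to enter its final synchronisation state from another state. Let $s_A,s_B$ be these states and $\alpha,\beta$ the two runs. The last step can be placed at any of the times $\theta_1<\theta_2<\cdots$.

*Case 1: the last step belongs to $B$.* Set $r=1$ and $\alpha^1=\alpha$. Let $\beta^\circ$ be the part of $\beta$ before its final entry into $s_B$ from another state.

*Case 2: the last step belongs to $A$.* It is then a self-loop at $s_A$ that triggers a handshake. Set $r=2$, $\alpha^2=\alpha$ and $\beta^\circ=\beta$. Let $\alpha^1$ be $\alpha$ without its last step.

Let $e^i$ be the last commitment of $\alpha^i$, and let $b_i$ be its action. If $e^1$ has no offer, let $b_1$ be a fresh unused action. In Case 2 we have $b_1\ne b_2$, since otherwise the handshake would have occurred earlier.

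Choose three open intervals, in this order and with gaps between them.

- $I_0$ lies after the start of the round and before its first step.
- $I_A$ begins strictly after $A$ enters $s_A$ and ends before $\theta_1$. It lies within the private rest of $\beta$ that precedes its final entry into $s_B$.
- $I_1=(t_1,\sup_i\theta_i)$, where $t_1<\theta_1$ is later than all steps of the round except the last.

Exits of prefixes of $\alpha$ and $\beta$ are taken before the next step of the round and before the next of these intervals. Thus an exit offers only what $\alpha$ or $\beta$ offers at the same time.

### B.3 The first three pages

**Player $A$.** Take its histories $h_x$, the prefixes of $\alpha$ up to its final entry into $s_A$, and their exits. Let $\mathcal A$ be the closure of this family in $I_A$, avoiding nothing. On pages 1–3, player $A$ keeps $\Phi=\{b_1,\dots,b_r\}$ and follows $\mathcal A$, with two exceptions for the label of $\alpha$.

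- On page 1, it commits to $e^1$ on entering $s_A$.
- In Case 2, on page 3, it offers $e^2$ at a self-loop if it still holds its commitment $e^1$ from page 1. This needs one bit of memory.

**Player $B$.** Let $\mathcal B$ be the closure of its histories $h_y$ in $I_0$, avoiding nothing. Add the prefixes of $\beta^\circ$ and their exits, and let $\mathcal B_0$ be the closure in $I_1$ avoiding $b_1$. Now fix the last step of the round at a time $t^*=\theta_i$ later than all steps of $\mathcal B_0$.

For each gate of $\mathcal B_0$, extend a quiet member into it, as in Lemma 4, to obtain a *gate run* of level 0. All these extensions occur at one common time. This time is $t^*$ in Case 1, and a later time in $I_1$ in Case 2. If the round ends with a handshake in Case 1, we also declare $s_B$ a gate for the label of $\beta$, with gate run $\beta$.

For $\ell=1,\dots,r$, take the gate runs of level $\ell-1$ and their exits. Let $\mathcal B_\ell$ be their closure in a later interval, avoiding $b_{\ell+1}$ if $\ell<r$ and nothing otherwise. Form its gate runs at one common time.

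Player $B$ keeps a level $\ell$, initially 0, stored as $\Phi=\{b_{\ell+1},\dots,b_r\}$. On page 1 it follows $\mathcal B$. On pages 2 and 3 it follows $\mathcal B_\ell$ at free states. At a gate, it makes the offer of the gate run and moves to level $\ell+1$.

On pages 2 and 3 there are two exceptions, for entering $s_B$ at level 0 with the label of $\beta$.

- In Case 1 without a handshake, $s_B$ is patient, and $B$ rests there without an offer.
- In Case 2, page 2 makes the last offer of $\beta$, and page 3 rests without an offer. The level stays 0.

### B.4 Verification

The seeds are the quiet members of $\mathcal A$ and of the families $\mathcal B_\ell$, with the tags just described and all their shrinkings. The stale runs are those among the $\alpha^i$, the gate runs and $\beta$ that end with an offer. Conditions (H1) and (P1) hold by construction.

*Condition (H2).* A seed of $A$ offers only as $\alpha$ does before $I_A$, or within $I_A$. A seed or stale run of $B$ offers only within $I_0$, as $\beta$ does, or after $t_1$. The run $\alpha$ makes no offer in $I_0$, and $\beta$ makes none in $I_A$. So these runs are compatible.

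It remains to compare a seed of level $\ell$ with $\alpha^i$ for $i>\ell$. There is no clash before $t_1$, for the same reasons. After $t_1$, the run $\alpha^1$ holds $e^1$, and seeds of level 0 avoid $b_1$.

In Case 2, the run $\alpha^2$ holds $e^1$ until $t^*$ and $e^2$ afterwards. Seeds of level 0 are quiet from $t^*$ on. Seeds of level 1 extend them only after $t^*$, and avoid $b_2$ from then on. This proves (H2). The same argument shows that each gate run of level $\ell$ first clashes with $\alpha^{\ell+1}$ at the common time of that level.

*Condition (P2).* All offers of $B$ have their actions in the set $\Phi$ of $A$. Conversely, suppose that $A$ holds $e^i$ and no handshake has occurred. We claim that $B$ has level less than $i$.

If $i=1$, then $A$ has held $e^1$ since page 1, so a gate of level 0 would have triggered a handshake. If $i=2$, then $B$ can have passed such a gate only after $A$ switched to $e^2$. A subsequent gate of level 1 would have triggered a handshake. This proves the claim and (P2).

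By Lemma 3, the plan is live and its successors on the cyclic pages are realised.

*Successors on pages 1–3.* No handshake occurs on page 1, where $B$ makes no offer. If $B$ is active on page 2 or 3, it is at a gate of some level $\ell$, and $A$ holds $e^{\ell+1}$. The successor for the action $b_{\ell+1}$ is therefore a star. It is realised by $\alpha^{\ell+1}$ and the gate runs of level $\ell$. When $\beta$ is a gate run, we use it to represent its own last offer.

Player $A$ can be active only on page 3 in Case 2. Then $B$ is at level 0, so it holds the last offer of $\beta$. This successor has a single element and is realised by $\alpha$ and $\beta$.

*Progress.* From $k$, let $A$ travel to $s_A$ during page 1 while $B$ takes no step. Let $B$ travel to $s_B$ during page 2 while $A$ takes no step. In Case 2, let $A$ take its self-loop during page 3.

This course ends as the imitated round does. Either it is won, or it ends with a handshake $k'$ in one of the stars just described. There $k'$ is represented by $\alpha$ and $\beta$, whose scenario has smaller rank than that of $k$.

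Finally, each controller needs only a tag and one bit, hence at most $8N$ memory values. Every choice at a private state, here and in Appendix A, was copied from a run with the same label. This completes the proof of Proposition 2. ∎
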